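\documentclass[11pt,letterpaper,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\lca}{\operatorname{lca}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Random Cut Trees, Rulers and the Geometry that Survives Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A random cut tree forgets an observation by erasing one leaf, and what
remains has exactly the law of a tree built without it. Among trees that
choose a coordinate from the widths of a box, this property is known to
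single out $\ell_1$. We ask what it forces when the tree law is arbitrary
and the edge lengths may be recomputed freely after every update.

For every finite-dimensional normed space $X$ the answer is governed by
$c_1(X)$, its distortion into $L_1$. When distances are read from node
heights, the best expected stretch on $n$ observations lies between
$(n-2)c_1(X)/4$ and $(n-1)c_1(X)$. Random cuts measured by their boxes
are therefore optimal up to an absolute constant. With general edge
lengths, the same cuts achieve $4e\,c_1(X)\ln n$, without further
dependence on dimension or scale. Once $n\geq\sqrt{\dim X}$, no law does
better by more than $O(\log n\log\dim X)$. For $\ell_p^d$ the optimum is
$\Theta(d^{\max\{0,1/2-1/p\}}\log n)$, uniformly over $1\leq p\leq\infty$,
$d\geq2$, and $n\geq4$. Exact deletion thus costs only a constant factor
up to $p=2$. Beyond that exponent it costs a power of the ambient
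dimension, already on four coplanar points.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A tree that summarizes a changing sample stores two kinds of information.
Its hierarchy says which observations belong together. Its edge lengths,
which we call its ruler, say how far apart they are. Counts and other
summaries are attached to the hierarchy, so it is valuable to leave the
hierarchy of the surviving observations untouched when one arrives or
departs. Random cut trees do this exactly \citep{guha2016rrcf}.

\citet{guha2026} builds affinities, energies, and predictions on these
trees, measuring a pair by the range of the box in which it is separated.
That work meets two limits. The first concerns maintenance. Cutting a
coordinate in proportion to the $p$th power of its width gives a stretch
bound for $\ell_p$ in terms of affine dimension, but among width-based
rules only weighted $\ell_1$ rules survive deletion
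\citep[Proposition~1 and Theorem~3]{guha2026}. The second concerns
accuracy. Even in $\ell_1$, a sample of doubling dimension two can have
stretch $\Omega(\sqrt n)$.

Both limits are proved for a particular construction. A different law
could use oblique or curved cuts, or need not be recursive at all. A
different ruler could depend on the entire sample. This suggests a
question about deletion itself. \emph{In which norms can a tree that
survives deletion approximate distances, and how well?}

Without the deletion requirement the norm does not matter. Every
$n$-point metric has a random dominating tree with expected stretch
$O(\log n)$ \citep{fakcharoenphol2004}, and this order is necessary
\citep{bartal1996}. Online embeddings restrict how earlier tree distances
may change \citep{bartal2020,coester2026}, whereas we restrict only the
hierarchy. Universal tours and Steiner trees also fix a structure before
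the sample is known \citep{jia2005}, but they are judged by total length.
Random partitions of an entire normed space into bounded cells lose a
factor of order $\sqrt d$ even in Euclidean space \citep{charikar1998}.
Our trees need to dominate distances only on the sample, and that loss
does not apply to them.

The closest upper bounds come from quadtrees. \citet{chen2022} showed
that choosing the edge lengths of a quadtree from the data brings its
stretch close to logarithmic. \citet{jayaram2024} made this dynamic by
sampling representatives, with stretch $\tilde O(\log(nd\Delta))$ on the
grid $[\Delta]^d$. \citet{goranci2026} maintain stretch
$O_\varepsilon(\log n)$ in Euclidean space with update time
$\tilde O(n^\varepsilon+d)$, allowing the hierarchy to change. Our ruler
takes its idea from the first two papers and removes the extra factors
from their bound. The main contribution is the converse, which covers
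all laws and all rulers.

\paragraph{Main Results}
Write $c_1(X)$ for the distortion of a normed space $X$ into $L_1$.
Each item below names the section containing its precise form.

\begin{description}
\item{Logarithmic stretch from the same cuts (Section~\ref{sec:leaders}).}
A new ruler gives the ordinary random cut tree expected stretch at most
$4e\ln n$ on every $n$-point subset of $\ell_1$. Updates still change
stored information along one path (Theorem~\ref{thm:leader}). The
comparison between tree energy and distance energy then holds without an
affine assumption (Corollary~\ref{cor:energy}).

\item{Heights and $L_1$ (Section~\ref{sec:heights}).}
For rulers given by node heights, the optimal stretch of a law that
survives deletion is $\Theta(n\,c_1(X))$ in every norm
(Theorem~\ref{thm:heights}). In particular, bounded stretch on triples
already forces a linear embedding into $L_1$.

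\item{Crossings and cotype (Section~\ref{sec:cotype}).}
For arbitrary rulers, the stretch is at least a constant times $\log n$
times the cotype-two constant of $X$ (Theorem~\ref{thm:cotype}). This
determines the optimum for every $\ell_p^d$ up to absolute constants
(Corollary~\ref{cor:lp}).

\item{Arbitrary rulers in arbitrary norms (Section~\ref{sec:sketch}).}
In dimension $d$, every such law has stretch
$\Omega(\min\{n,c_1(X)/\log d\})$ (Theorem~\ref{thm:sketch}). For
$n\geq\sqrt d$, random cuts after a linear map are thus within
logarithmic factors of every competitor.
\end{description}

\paragraph{Scope and Organization}
Stretch is an expectation for each pair, with the sample chosen
independently of the tree. For arbitrary rulers in general norms our
bounds leave a factor $O(\log n\log d)$, which we do not close.
Section~\ref{sec:model} gives the definitions and a symmetry reduction.
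Section~\ref{sec:leaders} constructs the ruler.
Sections~\ref{sec:heights}--\ref{sec:sketch} prove the lower bounds.

\section{Maintainable Laws and Rulers}
\label{sec:model}
We first separate the requirement on the hierarchy from the requirement
on its lengths. We then show that a law gains nothing by preferring a
location or a scale. Throughout, $X$ is a real normed space of finite
dimension $d\geq1$, and $c,C$ denote positive absolute constants.

\subsection{Restriction and Stretch}
A tree on a finite set $S\subset X$ is a rooted binary tree with leaf set
$S$. Write $S_z$ for the leaves below a node $z$, with $S_z=\{z\}$ at a
leaf. The restriction $T|_{S'}$ keeps the leaves in $S'$ and their
lowest common ancestors, with the inherited ancestry.

\begin{definition}[Maintainable law]
A \emph{maintainable law} assigns a random tree $T_S$ to each nonempty
finite $S\subset X$, so that $T_S|_{S'}$ has the law of $T_{S'}$ whenever
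$\emptyset\ne S'\subseteq S$.
\end{definition}

Restriction preserves ancestry among lowest common ancestors. It also
preserves whether two paths between leaves share a node. The probability
of such an event can therefore be computed in any finite sample
containing the points involved.

\begin{definition}[Rulers and stretch]
A \emph{ruler} gives nonnegative lengths to the edges of $T_S$ so that the
path distance satisfies $d_T(a,b)\geq\|a-b\|$ on $S$. It may depend on
$S$, the tree, and further randomness, and no consistency between samples
is required. A \emph{height ruler} puts all leaves at one distance from
the root. The \emph{stretch at size $n$} is
\[
 \sup_{|S|\leq n}\ \max_{a\ne b\in S}\frac{\E\,d_T(a,b)}{\|a-b\|}.
\]
Let $D_X(n)$ be its infimum over maintainable laws and rulers, and let
$U_X(n)$ be the infimum with height rulers.
\end{definition}

\paragraph{Random cuts after a linear map.}
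For a finite $A\subset\R^N$, let $R(A)$ be the sum of its coordinate
widths. The random cut tree chooses a coordinate in proportion to its
width, cuts at a uniform threshold, and recurses. This law is maintainable
\citep{guha2016rrcf}. Its \emph{box ruler} is the height ruler
$d_T(a,b)=R(S_{\lca(a,b)})$.

Let $c_1(X)$ be the infimum of the $K$ for which some linear
$J:X\to L_1$ satisfies $\|x\|\leq\|Jx\|_1\leq K\|x\|$. Approximation by
simple functions allows the target to be $\ell_1^N$ for a finite $N$.
Building the random cut tree on $JS$ gives a maintainable law on $X$ and
multiplies any $\ell_1$ stretch bound by $K$.

We use one classical criterion. A finite-dimensional norm embeds
linearly and isometrically into $L_1$ if and only if it has
\emph{negative type}, meaning that
$\sum_{i,j}t_it_j\|a_i-a_j\|\leq0$ whenever $\sum_it_i=0$. The $\ell_p$
norms with $1\leq p\leq2$ have this property \citep{bretagnolle1966}.
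With John's ellipsoid theorem, the case $p=2$ gives $c_1(X)\leq\sqrt d$.

\subsection{Translation and Scale Invariance}
Call a law \emph{invariant} if $T_{\phi S}$ has the law of $\phi T_S$ for
every map $\phi(x)=\lambda_\phi x+a$ with $\lambda_\phi\in\R\setminus\{0\}$.
The following averaging argument is in the style of \citet{aharoni1985}.

\begin{lemma}[Invariance]
\label{lem:invariant}
If a maintainable law and a ruler have stretch at most $D$ at size $n$,
then so do an invariant maintainable law and some ruler. If the first
ruler is a height ruler, the second can be one too.
\end{lemma}
\begin{proof}
The maps $\phi$ form a solvable group, so its bounded functions admit a
right-invariant mean $\mathsf M$. For a tree $T$ on $S$ put
\[
 \bar P_S(T)=\mathsf M_\phi\,\Prob(T_{\phi S}=\phi T).
\]
There are finitely many trees on $S$, so this is a probability law. It is
maintainable by linearity and invariant by the choice of mean. For
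$|S|\leq n$ and $\bar P_S(T)>0$, give an edge $f$ of $T$ the length
\[
 \frac1{\bar P_S(T)}\,\mathsf M_\phi\,
 \frac{\E\bigl[\operatorname{length}(\phi f)\,
        \one\{T_{\phi S}=\phi T\}\bigr]}{|\lambda_\phi|}.
\]
Every edge lies between two leaves, so the averaged function is bounded
by $D\operatorname{diam}S$. Domination, equality of heights, and the
stretch bound are linear conditions on these expectations and pass to the
mean. On larger samples use any height ruler.
\end{proof}

All laws in Sections~\ref{sec:heights}--\ref{sec:sketch} are taken to be
invariant when a lower bound is being proved.

\section{Clocks, Leaders, and Logarithmic Stretch}
\label{sec:leaders}
A box can be wide because of a small fraction of its observations. The
ruler in this section measures distance to a typical observation instead.
We attach times to the cuts, show that a typical distance controls the
rate at which a cell loses mass, and use this to bound stretch. Here
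$S\subset\ell_1^N$ has $n\geq2$ points, with positive weights $\pi$
summing to one.

\subsection{The Leader Ruler}
Let a node holding $A$ wait an independent exponential time of rate $R(A)$
between its creation and its split. This is the Mondrian process
restricted to the sample \citep{roy2009,lakshminarayanan2014}, and
forgetting the times gives the random cut tree. Write $A_t(a)$ for the
cell containing $a$ at time $t$.

A cut $\xi$ is a coordinate together with a threshold. Give the thresholds
on each coordinate Lebesgue measure. The set $\Xi_{ab}$ of cuts separating
$a$ and $b$ then has measure $\|a-b\|_1$, and each cell receives cuts at
unit intensity. Two consequences follow. The timed tree is consistent
under restriction. Also, for fixed $a$, the process $A_t(a)$ can be
generated by one unit-intensity Poisson process of pairs $(\xi,t)$, each
of which discards the points that it separates from $a$.

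\begin{definition}[Leaders and positions]
Give each $x\in S$ an independent exponential priority of rate $\pi(x)$.
The \emph{leader} of a set is its member of smallest priority. Draw
$\theta$ uniformly from $[0,1]$ and put $t_k=e^{k+\theta}$ for
$k\in\mathbb Z$. Place each leaf at its observation. Place a node $z$ that
splits during $(t_k,t_{k+1}]$ at the leader of the cell containing $S_z$
at time $t_k$. The \emph{leader ruler} gives each edge the $\ell_1$
distance between the positions of its ends.
\end{definition}

Domination follows from the triangle inequality. Given the timed tree,
the expected distance from $a$ to the leader of $A_t(a)$ is
\[
 r_a(t)=\frac1{\pi(A_t(a))}\sum_{x\in A_t(a)}\pi(x)\|x-a\|_1.
\]

\begin{lemma}[Distance and loss of mass]
\label{lem:mass}
If the process starts from any $S'\subseteq S$ containing $a$, then
\[
 \E\int_0^\infty r_a(t)\,dt\leq\ln\frac1{\pi(a)}.
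\]
\end{lemma}
\begin{proof}
Let $p_t(\xi)$ be the fraction of the mass of $A_t(a)$ that $\xi$
separates from $a$. Then $\int p_t(\xi)\,d\xi=r_a(t)$. The cut lowers
$\ln\pi(A_t(a))$ by $-\ln(1-p_t(\xi))\geq p_t(\xi)$. Hence the expected
total decrease of this logarithm is at least the left side. The process
ends at $\{a\}$, so the total decrease is $\ln(\pi(S')/\pi(a))$.
\end{proof}

\subsection{Stretch, Updates, and Energy}
\begin{theorem}[Stretch of the leader ruler]
\label{thm:leader}
\leavevmode
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(i)] For distinct $a,b\in S$,
\[
 \E\,d_T(a,b)\leq2e\ln\frac1{\pi(a)\pi(b)}\;\|a-b\|_1 .
\]
Equal weights give stretch $4e\ln n$. Consequently
$D_X(n)\leq4e\,c_1(X)\ln n$.
\item[(ii)] The ruler is determined by $\theta$ and by storing a split
time and a leader at each node. An insertion or deletion changes these
records only on the path of the affected observation. With equal weights,
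the expected number of surviving nodes that change position is at most
$\ln n$, where $n$ is the larger sample size.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $\delta=\|a-b\|_1$, and let the pair separate at time
$\tau\in(t_\kappa,t_{\kappa+1}]$. Let $y_k$ be the leader of $A_{t_k}(a)$,
so that $y_k=a$ for large $k$. Apart from repetitions, the positions from
$\lca(a,b)$ down to $a$ form a subsequence of
$y_\kappa,y_{\kappa+1},\ldots$. This part of the path has length at most
\begin{equation}
 \sum_{k\geq\kappa}\|y_k-y_{k+1}\|_1
 \leq2\sum_k\one\{\tau\leq et_k\}\,\|y_k-a\|_1 .
 \label{eq:half}
\end{equation}
Average first over priorities and then over $\theta$. The right side has
expectation
\begin{equation}
 2\int_0^\infty\E\bigl[\one\{\tau\leq et\}\,r_a(t)\bigr]\frac{dt}t .
 \label{eq:integral}
\end{equation}

The indicator is at most the number of Poisson points in
$\Xi_{ab}\times[0,et]$. By the Mecke formula \citep{last2017}, an expected
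sum over those points equals the integral of the expectation with one
point added. A point added after time $t$ does not affect $r_a(t)$. A
point $(\xi,s)$ with $s\leq t$ replaces it by $r_a^\xi(t)$, the same
quantity for the process started from the part of $S$ on the side of
$\xi$ containing $a$. Thus
\[
 \E\bigl[\one\{\tau\leq et\}\,r_a(t)\bigr]
 \leq(e-1)t\delta\,\E r_a(t)+t\int_{\Xi_{ab}}\E r_a^\xi(t)\,d\xi .
\]
Lemma~\ref{lem:mass} now bounds \eqref{eq:integral} by
$2e\delta\ln(1/\pi(a))$. Add the corresponding bound for $b$.

(ii) Suppose $z$ splits during $(t_k,t_{k+1}]$. Its position is the leader
of its highest ancestor, possibly itself, that splits after $t_k$. Couple
the samples $S$ and $S\setminus\{x\}$ by restriction, with the same
$\theta$ and priorities. Surviving nodes keep their split times, and only
ancestors of $x$ can change leader.

Put $n_k=|A_{t_k}(x)|$. A node splitting during $(t_k,t_{k+1}]$ moves only
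if its cell at time $t_k$ is $A_{t_k}(x)$ and $x$ leads that cell. The
latter event has conditional probability $1/n_k$. The splits in question
divide the cell into $A_{t_{k+1}}(x)$ and at most $n_k-n_{k+1}$ other
cells, so there are at most $n_k-n_{k+1}$ of them. Finally,
$\sum_k(1-n_{k+1}/n_k)\leq\sum_k\ln(n_k/n_{k+1})=\ln n$.
\end{proof}

For a field $f$ on $S=\{x_1,\ldots,x_n\}$ and a scale $h>0$, write
$\mathcal H_h(f)=\tfrac12\sum_{i<j}e^{-\|x_i-x_j\|_1/h}(f_i-f_j)^2$.
Let $\mathcal H_h^T$ be the same energy with tree distances.

\begin{corollary}[Energy without an affine assumption]
\label{cor:energy}
With the equal-weight leader ruler, every sample and field satisfy
\[
 \mathcal H_{h/(4e\ln n)}(f)\leq\E\,\mathcal H_h^T(f)\leq\mathcal H_h(f).
\]
\end{corollary}
\begin{proof}
For each pair use Jensen's inequality on the left and domination on the
right, as in \citet[Theorem~9]{guha2026}.
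\end{proof}

The exact sparse network of \citet[Theorem~12]{guha2026} is available for
general edge lengths, so it also realizes this energy. The
$\Omega(\sqrt n)$ stretch in that paper is therefore removed by changing
the ruler alone. The depth of the tree is unaffected.

\section{Height Rulers and $L_1$}
\label{sec:heights}
We now begin with an arbitrary maintainable law and try to recover a norm
from it. The difficulty is that a hierarchy has no clock: nothing compares
the scales of nodes on different branches. We supply a local clock by
asking when a point is separated from a fixed translate of itself. This
produces random partitions, whose separation probabilities at small
distances define the required norm.

\subsection{Partitions from Translates}
For $w\ne0$ put
\[
 q(x;w)=\Prob\bigl(w\text{ lies below }\lca(0,x)\bigr).
\]
Invariance gives $q(sx;sw)=q(x;w)$ for $s\ne0$.

\begin{definition}[Partition along a vector]
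Let $h_w(a)$ be the child of $\lca(a,a+w)$ that contains $a$. The
\emph{partition along $w$} groups points with the same value of $h_w$.
\end{definition}

Whether $h_w(a)=h_w(b)$ is decided by the tree on $\{a,b,a+w,b+w\}$. These
random partitions are therefore defined consistently on all finite sets.
By invariance, the probability of separating $a$ and $b$ is a function
$\rho_w(b-a)$. It is even and subadditive. It also has negative type,
since the matrix $\one\{h_w(a_i)=h_w(a_j)\}$ is positive semidefinite;
compare \citet{charikar2002}.

\begin{lemma}[Near and far pairs]
\label{lem:partition}
\leavevmode
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(i)] $\rho_w(x)\leq2q(x;w)$.
\item[(ii)] Every nonempty finite set $V$ of nonzero vectors carries a
probability $\mu$ such that $\sum_w\mu(w)\rho_w(v)\geq1/2$ for all
$v\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $w$ is not below $\lca(0,x)$. Then $\lca(0,w)=\lca(x,w)$, and
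$0$ and $x$ lie in the same child of this node. Suppose also that $x$ is
not below $\lca(w,x+w)$. Then $\lca(x,w)=\lca(x,x+w)$, and hence
$h_w(0)=h_w(x)$. The first supposition fails with probability $q(x;w)$.
So does the second, by invariance under $y\mapsto x+w-y$.

(ii) If $h_w(0)=h_w(v)$, then $\lca(0,v)$ is strictly below $\lca(0,w)$.
This cannot hold together with the same statement with $v$ and $w$
exchanged. Hence $\rho_w(v)+\rho_v(w)\geq1$, including when $v=w$. Every
probability $\nu$ on $V$ therefore satisfies
$\sum_{w,v}\nu(w)\nu(v)\rho_w(v)\geq1/2$. The finite minimax theorem gives
$\mu$.
\end{proof}

Part (ii) uses no bound on stretch. Stretch enters only to control $q$.

\subsection{Optimality of the Box Ruler}
\begin{theorem}[Stretch of height rulers]
\label{thm:heights}
For every $X$ and every $n\geq3$,
\[
 \frac{n-2}4\,c_1(X)\leq U_X(n)\leq(n-1)\,c_1(X).
\]
\end{theorem}
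\begin{proof}
The upper bound is the argument of \citet{guha2016rrcf}. A common cell of
range $R$ separates $a,b$ with probability $\|a-b\|_1/R$ and then assigns
them distance $R$. The expected stretch of the box ruler is thus the
expected number of common cells, which is at most $n-1$.

For the lower bound, take a law and a height ruler with stretch $U$ at
size $n$. Fix a unit vector $w$, a vector $x\ne0$, and numbers $M>1$ and
$s>0$. Consider the sample $\{0,sx,Mw,\ldots,M^{n-2}w\}$. If $M^iw$ lies
below $\lca(0,sx)$, equality of heights gives
$d_T(0,sx)\geq d_T(0,M^iw)\geq M^i$. The largest of a set of distinct
powers of $M$ is at least $1-1/M$ times their sum. Therefore
\[
 (1-1/M)\sum_{i=1}^{n-2}M^iq(sx;M^iw)\leq Us\|x\|.
\]
Scale invariance and Lemma~\ref{lem:partition}(i) turn this into
\begin{equation}
 \sum_{i=1}^{n-2}\frac{\rho_w(sM^{-i}x)}{sM^{-i}}
 \leq\frac{2U}{1-1/M}\,\|x\|.
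 \label{eq:scales}
\end{equation}

In particular $\rho_w(sx)\to0$ as $s\downarrow0$. For $t>0$, write
$t=\lfloor t/s\rfloor s+s'$. Subadditivity gives
$\rho_w(tx)\leq(t/s)\rho_w(sx)+\rho_w(s'x)$. Letting $s\downarrow0$ shows
that
\[
 N_w(x):=\lim_{s\downarrow0}\frac{\rho_w(sx)}s
        =\sup_{t>0}\frac{\rho_w(tx)}t .
\]
The function $N_w$ is a seminorm of negative type, and $N_w\geq\rho_w$.
Let $s\downarrow0$ and then $M\to\infty$ in \eqref{eq:scales}. This gives
$N_w(x)\leq\Lambda\|x\|$ with $\Lambda=2U/(n-2)$.

Take a finite $\eta$-net $V$ of the unit sphere, take $\mu$ from
Lemma~\ref{lem:partition}(ii), and put $N=\sum_w\mu(w)N_w$. Then
$N\geq1/2$ on $V$, so
\[
 (1/2-\eta\Lambda)\|x\|\leq N(x)\leq\Lambda\|x\|.
\]
For small $\eta$ this is a norm of negative type, and it embeds
isometrically into $L_1$. Letting $\eta\downarrow0$ gives
$c_1(X)\leq2\Lambda=4U/(n-2)$.
\end{proof}

The proof assumes nothing about boxes, thresholds, or recursion. It also
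shows that the logarithmic bound of Theorem~\ref{thm:leader} cannot be
obtained with a height ruler, whatever maintainable law supplies the cuts.

\section{Crossings and Cotype}
\label{sec:cotype}
A general ruler can keep a pair close even when it is separated high in
the tree. On the line, for example, splitting off the leftmost point
repeatedly is a maintainable law of stretch one. What a ruler cannot
repair is a node shared by the paths of two pairs that are far from each
other. We first accumulate the cost of such crossings over many scales,
and then find a thin parallelogram whose short sides often cross.

\subsection{Crossings on a Grid}
For $u,v\in X$, let $\chi(u,v)$ be the probability that the tree path from
$0$ to $u$ shares a node with the path from $v$ to $v+u$. Let
$g(u,v)=\min_{|s|\leq1}\|v+su\|$ be the distance between the two
corresponding segments. The next lemma adapts the grid argument of
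\citet{alon1995} and the cycle argument of \citet{rabinovich1998}.

\begin{lemma}[Accumulation over scales]
\label{lem:grid}
For $u\ne0$ and an integer $L\geq1$, every ruler has stretch at size $4^L$
at least
\[
 \frac L4\,\chi(u,v)\,\frac{g(u,v)}{\|u\|}.
\]
\end{lemma}
\begin{proof}
Abbreviate the two quantities to $\chi$ and $g$. Use the points $iu+kv$
with $0\leq i\leq2^{L-1}$ and $0\leq k<2^L$; there are at most $4^L$. Call
$\{iu+kv,(i+1)u+kv\}$ a link of row $k$. Counted by their indices, there
are $2^{2L-1}$ links.

Fix $0\leq l<L$. Pair row $k$ with row $k+2^l$ whenever binary digit $l$
of $k$ is zero, and divide the rows into blocks of $2^l$ links. This gives
$2^{2L-2-l}$ parallelograms using disjoint sets of links. Each is a
translate of the original one enlarged by $2^l$, so the tree paths of its
two row sides share a node with probability $\chi$.

The path of a side is contained in the union of the paths of its links. A
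shared node thus lies on the path of a link $\{a,a'\}$ in one row and of a
link $\{b,b'\}$ in the other. Routing through that node gives
\[
 d_T(a,a')+d_T(b,b')\geq d_T(a,b)+d_T(a',b')\geq2\cdot2^lg .
\]
The expected number of links with tree length at least $2^lg$ is therefore
at least $\chi2^{2L-2-l}$. Every $y\geq0$ satisfies
$y\geq\frac12\sum_{l=0}^{L-1}2^lg\,\one\{y\geq2^lg\}$. Hence the expected
total tree length of the links is at least $L\chi g\,2^{2L-3}$. Their
total length in $X$ is $2^{2L-1}\|u\|$.
\end{proof}

\subsection{Thin Parallelograms}
For nonzero $x_1,\ldots,x_m\in X$ and independent uniform signs
$\varepsilon_j$, put
\[
 G=\sum_j\varepsilon_jx_j,\qquad B=\E\|G\|,\qquad
 \Sigma=\Bigl(\sum_j\|x_j\|^2\Bigr)^{1/2}.
\]
The \emph{cotype-two constant} $C_2(X)$ is the supremum of $\Sigma/B$ over
all such families. Jensen's inequality gives $\|x_j\|\leq B$. We compare
random signed steps with long steps along one $x_j$, as in the theory of
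metric cotype \citep{mendel2008}. The main point is that the descendant
sets of one tree can be sensitive to only a few of the signs.

\begin{lemma}[Signs seen by a tree]
\label{lem:signs}
Fix a tree whose leaves include all values of $G$, and put
$b_j=2\max_z|\E[\varepsilon_j\one\{G\in S_z\}]|$. Then
$\sum_jb_j^2\leq28^2$.
\end{lemma}
\begin{proof}
Order the $2^m$ sign vectors by the left-to-right position of the leaf
$G$, breaking ties arbitrarily. Each event $\{G\in S_z\}$ is an interval
in this order. For an interval $I$ write
$\hat I=(\E[\varepsilon_j\one_I])_j\in\R^m$. A Euclidean unit vector
$\alpha$ has $\E\langle\alpha,\varepsilon\rangle^4\leq3$, so H\"older's
inequality gives $\|\hat I\|_2\leq3^{1/4}\Prob(I)^{3/4}$.

Let $M_k(j)$ be the maximum of $|\hat I_j|$ over the $2^k$ dyadic
intervals of probability $2^{-k}$. Bounding a maximum of squares by their
sum gives $\|M_k\|_2\leq3^{1/4}2^{-k/4}$, and $M_0=0$. An interval is a
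difference of two prefixes, and a prefix is a disjoint union of at most
one dyadic interval of each size. Thus $b_j\leq4\sum_{k\geq1}M_k(j)$, and
$\|b\|_2\leq4\cdot3^{1/4}/(2^{1/4}-1)<28$.
\end{proof}

\begin{lemma}[A frequent crossing]
\label{lem:crossing}
If $\Sigma\geq10^5B$, there are $u\ne0$ and $v$ with
\[
 \|u\|\leq48B,\qquad g(u,v)\geq\Sigma/200,\qquad \chi(u,v)\geq1/24.
\]
\end{lemma}
\begin{proof}
For a finitely supported signed measure $\sigma$, put
$\|\sigma\|_T=\max_z|\sigma(S_z)|$. This seminorm depends only on the
restriction of $T$ to the support of $\sigma$. Its expectation is
unchanged when $\sigma$ is translated. We work in one finite sample
containing all the points below, with the signs independent of the tree.

Let $\gamma_a$ be the law of $a+G$, and let $\gamma_a^j$ be the law of
$a+G-\varepsilon_jx_j$. Then
\[
 \gamma_a=\tfrac12(\gamma^j_{a+x_j}+\gamma^j_{a-x_j}),\qquad
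 \|\gamma^j_{x_j}-\gamma^j_{-x_j}\|_T=b_j.
\]
Lemma~\ref{lem:signs} gives $\sum_j(\E_Tb_j)^2\leq28^2$, so some $j$ has
$\E_Tb_j\leq28\|x_j\|/\Sigma$. Put $v=2Kx_j$, where $K$ is the largest
integer for which $\|v\|\leq\Sigma/168$. The difference
$\gamma_v-\gamma_0$ is the average of two sums, each consisting of $K$
translates of $\gamma^j_{x_j}-\gamma^j_{-x_j}$. Therefore
\begin{equation}
 \E_T\|\gamma_v-\gamma_0\|_T\leq K\,\E_Tb_j
 \leq\frac{14\|v\|}{\Sigma}\leq\frac1{12}.
 \label{eq:clouds}
\end{equation}

Now fix $T$. Start at the root, and descend while some child has
$\gamma_0$-mass greater than $1/2$. No point has such mass, because
flipping $\varepsilon_1$ changes $G$. The descent stops at an internal
node $z$. Removing $z$ leaves at most three components. Each has
$\gamma_0$-mass at most $1/2$, and hence $\gamma_v$-mass at most
$1/2+\|\gamma_v-\gamma_0\|_T$.

Let $p_{il}$ be the probability that $G$ lies in component $i$ and $v+G$
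in component $l$, with marginals $p_i$ and $p'_l$. Let $G'$ be an
independent copy of $G$. The probability that $z$ lies both on the path
from $G$ to $G'$ and on the path from $v+G$ to $v+G'$ is
\[
 1-\sum_ip_i^2-\sum_l(p'_l)^2+\sum_{i,l}p_{il}^2
 \geq1-\frac23\sum_ip_i^2-\max_lp'_l
 \geq\frac16-\|\gamma_v-\gamma_0\|_T .
\]
Here we used $\sum_lp_{il}^2\geq p_i^2/3$. Averaging over $T$ and applying
\eqref{eq:clouds} gives $\E\chi(G'-G,v)\geq1/12$.

By Markov's inequality, $\Prob(\|G'-G\|>48B)\leq1/24$. Some value $u$ of
$G'-G$ thus has $\|u\|\leq48B$ and $\chi(u,v)\geq1/24$. Finally,
\[
 g(u,v)\geq\|v\|-\|u\|\geq\Sigma/168-50B\geq\Sigma/200 .
\]
In particular $v\ne0$, so $\chi(0,v)=0$ and $u\ne0$.
\end{proof}

\begin{theorem}[Cotype and stretch]
\label{thm:cotype}
If $\dim X\geq2$ and $n\geq4$, then
\[
 10^{-6}\,C_2(X)\lfloor\log_4n\rfloor\leq D_X(n)\leq4e\,c_1(X)\ln n.
\]
The lower bound uses only samples of affine dimension at most two.
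\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:leader}. Put
$L=\lfloor\log_4n\rfloor$ and fix $x_1,\ldots,x_m$. If $\Sigma\geq10^5B$,
Lemmas~\ref{lem:grid} and~\ref{lem:crossing} give stretch at least
$L\Sigma/(4\cdot24\cdot200\cdot48\,B)\geq10^{-6}L\Sigma/B$.

Otherwise choose unit vectors $u,v$ spanning the largest area in some
two-dimensional subspace. Maximality gives $g(u,v)=g(v,u)=1$. If the paths
from $0$ to $u$ and from $v$ to $u+v$ are disjoint, the paths from $0$ to
$v$ and from $u$ to $u+v$ both contain the bridge between them. Hence
$\chi(u,v)+\chi(v,u)\geq1$. Lemma~\ref{lem:grid} gives stretch at least
$L/8\geq10^{-6}L\Sigma/B$.
\end{proof}

\begin{corollary}[The spaces $\ell_p^d$]
\label{cor:lp}
For $1\leq p\leq\infty$, $d\geq2$, and $n\geq4$, with absolute implied
constants,
\[
 D_{\ell_p^d}(n)=\Theta\bigl(d^{\max\{0,1/2-1/p\}}\log n\bigr),\qquad
 U_{\ell_p^d}(n)=\Theta\bigl(d^{\max\{0,1/2-1/p\}}\,n\bigr).
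\]
\end{corollary}
\begin{proof}
For $p\leq2$ we have $c_1=1\leq C_2$. For $p>2$, comparison with the
Euclidean norm gives $c_1\leq d^{1/2-1/p}$, and the coordinate vectors give
$C_2\geq d^{1/2-1/p}$. Theorem~\ref{thm:cotype} proves the first formula.
At $n=4$ it also shows that $c_1\geq c\,C_2$, so Theorem~\ref{thm:heights}
proves the second.
\end{proof}

\paragraph{What changes above two.}
For $1\leq p\leq2$, a linear embedding into $\ell_1^N$ preserves affine
dimension and changes distances by an arbitrarily small factor. The affine
stretch guarantee of \citet[Theorem~3]{guha2026} for $\ell_1$ thus has a
maintainable counterpart in $\ell_p$, using oblique cuts. For fixed $p>2$
it has none. With the coordinate vectors and large $d$, the parallelogram
of Lemma~\ref{lem:crossing} has $\|u\|\geq2$ and diameter at most
$\sqrt d$. The affine guarantee would give stretch $O_p(\log d)$ on its
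short sides, while Lemma~\ref{lem:grid} with $L=1$ forces
$\Omega(d^{1/2-1/p})$.

\section{General Rulers and Sketches}
\label{sec:sketch}
A small cotype constant does not guarantee a good embedding into $L_1$. To
reach all norms we return to the partitions of Section~\ref{sec:heights}.
For a general ruler, $q(x;w)$ can be large even when $x$ is very short, as
the example on the line shows. We prove that the directions $w$ for which
this happens lie in a few balls, and treat those directions by linear
functionals.

\begin{lemma}[Exceptional directions]
\label{lem:exceptional}
Let $D\geq1$, and put $\epsilon=1/40$, $k=\lceil34D/\epsilon^2\rceil$, and
$\delta=1/(40k)$. Suppose a ruler has stretch at most $D$ at size $2k+1$.
Call a unit vector $w$ exceptional if $q(x;w)>\epsilon$ for some $x$ with
$\|x\|\leq\delta$. The exceptional vectors are covered by fewer than $k$
closed balls of radius $1/2$ centered at unit vectors.
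\end{lemma}
\begin{proof}
Otherwise a greedy choice gives exceptional $w_1,\ldots,w_k$ at mutual
distances greater than $1/2$, with witnesses $x_1,\ldots,x_k$. Use the
sample consisting of $0$ and the points $a_i=-w_i$ and $b_i=a_i+x_i$. Put
$z_i=\lca(a_i,b_i)$, and let $E_i$ be the event that
\[
 0\text{ lies below }z_i,\qquad d_T(a_i,b_i)\leq1/8,\qquad
 d_T(0,a_i)\leq4D/\epsilon .
\]
Invariance and Markov's inequality give
$\Prob(E_i)>\epsilon-8D\delta-\epsilon/4\geq\epsilon/2$.

For the events that occur, the nodes $z_i$ lie on the path from $0$ to the
root, within tree distance $4D/\epsilon+1/8$ of $0$. Each is within $1/8$
of its $a_i$, so by domination they are more than $1/4$ apart. At most
$16D/\epsilon+3/2\leq17D/\epsilon$ events can therefore occur together.
Taking expectations gives $k\epsilon/2<17D/\epsilon$, contrary to the
choice of $k$.
\end{proof}

We use the following theorem of \citet{andoni2018}. Suppose $X$ has
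dimension $d\geq2$ and admits a random map to $\{0,1\}^s$ such that the
images of any two points distinguish distance at most $r$ from distance
greater than $Kr$, with error probability at most $1/3$. Then $X$ embeds
linearly into $\ell_1$ with distortion $O(sK\log d)$. Such a map is called
a sketch of size $s$ and approximation $K$.

\begin{theorem}[Near optimality in every norm]
\label{thm:sketch}
If $d=\dim X\geq2$ and $n\geq2$, then
\[
 D_X(n)\geq c\min\Bigl\{n,\frac{c_1(X)}{\log d}\Bigr\}.
\]
In particular, $c\,c_1(X)/\log d\leq D_X(n)\leq4e\,c_1(X)\ln n$ whenever
$n\geq\sqrt d$.
\end{theorem}
\begin{proof}
Take a law and a ruler with stretch $D$ at size $n$, and use the constants
of Lemma~\ref{lem:exceptional}. If $n<2k+1$, then $D\geq cn$. Assume
otherwise, and let $w_i$ be the centers supplied by that lemma.

Choose functionals $f_i$ of norm one with $f_i(w_i)=1$. Partition $X$ by
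the integers $\lfloor2f_i(a)+\theta_i\rfloor$, where the $\theta_i$ are
uniform on $[0,1]$. A pair at distance at most $\delta$ is separated with
probability at most $2k\delta=1/20$. Suppose instead that its difference
$v$ has $\|v\|\geq1$ and that $v/\|v\|$ is exceptional. Then
$f_i(v)\geq1/2$ for some $i$, and the pair is always separated.

Next let $V$ be any finite set of vectors of norm at least one whose
directions are not exceptional. Draw $w$ from the probability of
Lemma~\ref{lem:partition}(ii), and refine the preceding partition by the
partition along $w$; omit this step if $V$ is empty. Every pair with
difference in $V$ is now separated with probability at least $1/2$. For
$\|x\|\leq\delta$, the added probability of separation is at most
\[
 \rho_w(x)\leq2q\bigl(x/\|w\|;\,w/\|w\|\bigr)\leq2\epsilon=1/20 .
\]

Take the common refinement of three independent copies, and label its
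classes by independent uniform strings of three bits. A pair at distance
at most $\delta$ receives different strings with probability at most
$3/10$. Each of the far pairs just considered receives equal strings with
probability at most $1/8+1/8$.

These laws are consistent on finite sets, so they define a probability
measure on the compact space $(\{0,1\}^3)^X$. Take a weak limit point as
$V$ increases. Equality of two strings is an event that is both open and
closed, so the bounds pass to the limit and then cover every pair at
distance at least one. We have a sketch of size three and approximation
$1/\delta=O(D)$. The cited theorem gives $c_1(X)\leq CD\log d$. The last
assertion follows from $c_1(X)\leq\sqrt d$ and Theorem~\ref{thm:leader}.
\end{proof}

For samples of size between $\sqrt d$ and a fixed power of $d$, a family
of norms thus has maintainable trees of polylogarithmic stretch exactly
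when it embeds into $L_1$ with polylogarithmic distortion. We do not know
whether $D_X(n)$ has order $c_1(X)\log n$ for every norm of dimension at
least two when $n$ is large.

\subsubsection*{AI Use Statement}
This paper, including its proofs, was produced by an AI system.

\end{document}
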